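\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathcal F}
\newcommand{\D}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\J}{\mathcal J}

\begin{document}

\title{Minimax Specification Tests\\ for Semiparametric Dynamic Panel Data Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper finds how well a semiparametric fixed effects model can be tested against nonparametric alternatives when the regressors are only predetermined and may include lagged outcomes. No completeness or rank condition is imposed, and the model need not be identified. Misspecification is measured by its mean square after the within transformation. With $d$ regressors and smoothness $s>d/2$, the smallest detectable mean square is of order
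\[
\frac1n+\frac1{\sqrt{nT}}+\frac{\log(1+\kappa T)}{T}
\]
for all $n$ and $T$, where $\kappa$ bounds the total variation distance between the distributions of the regressors at different dates. The same rate is minimax for estimation, and its last term is the worst-case squared diameter of the identified set. For short panels I also find the exact effect of persistence in the regressors. The classical rate of nonparametric testing survives arbitrary persistence if $s<d/4$ and does not if $s>d/4$. An LM type test attains the optimal rate in both cases.
\end{abstract}

\section{Introduction}

In many panels, past outcomes affect current regressors. The within estimator is then biased (Nickell, 1981), and the usual remedy is to difference the model and use lagged regressors as instruments (Anderson and Hsiao, 1982; Arellano and Bond, 1991). Bonhomme (2025) surveys this literature. When the regression function is unknown, the remedy leads to a nonparametric instrumental variables problem.

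Korolev (2019) develops a series-based Lagrange Multiplier (LM) test for semiparametric fixed effects models with strictly exogenous regressors. He closes by asking whether ill-posedness and lack of identification are an obstacle to specification testing in dynamic panels. There are good reasons for the concern. Testing rates in nonparametric instrumental variables models can be logarithmic (Breunig and Chen, 2024). Identification in these models usually rests on completeness, which is not testable (Canay, Santos, and Shaikh, 2013). Moreover, lagged regressors are weak instruments when they are persistent (Blundell and Bond, 1998).

In this paper I answer the question by finding minimax rates. As Korolev points out, a fixed effects test can only see misspecification that survives the removal of the fixed effects. I therefore measure misspecification by its mean square after the within transformation. There are three findings.

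First, the problem is never severely ill-posed when the cross-sectional distribution of the regressors is stable over time. For smooth alternatives, a mean square of order $n^{-1}+(nT)^{-1/2}$ is detectable whatever the feedback and however weak the instruments. No test does better. The stability condition involves only observable marginal distributions, and it holds by construction for a scalar regressor measured by its population rank.

Second, identification can fail when that distribution drifts by $\kappa$. In the worst case, the identified set has squared diameter of order $\log(1+\kappa T)/T$. A pure first order autoregression attains this bound. Adding this term to the previous two gives the minimax rate for every $n$, $T$, and $\kappa$.

Third, in short panels the cost of persistence has a threshold at smoothness $s=d/4$. Below it, the squared rate is the classical $n^{-4s/(4s+d)}$ of Ingster (1993) and Guerre and Lavergne (2002). Above it, the squared rate deteriorates from this value to $n^{-1/2}$ as persistence grows, and I find it at every intermediate level. If consecutive regressors have a smooth positive joint density, the classical rate holds without stationarity.

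The closest econometric work is Su and Lu (2013). They show that the differenced model is an integral equation of the second kind, and use it to construct an estimator and a consistent test of linearity. Su and Zhang (2016) extend this approach to partially linear models. For long panels, Y.~Lee (2014) studies series estimation and Y.-J.~Lee (2014) tests linearity. Bun and Kleibergen (2022) find $n^{-1/4}$ local alternatives for the coefficient of a linear autoregression at the unit root. To my knowledge, this literature has neither minimax rates for nonparametric specification testing nor power guarantees that are uniform over unidentified models.

I borrow several ideas from elsewhere. Under stationarity, a function is a useful instrument for its own difference. Ollivier (2018) and Liu and Olshevsky (2021) exploit this fact in temporal difference learning, and my estimation upper bound for $T=2$ and $\kappa=0$ is essentially the argument of the latter paper. I also use the loss bound for online least squares of Cesa-Bianchi, Long, and Warmuth (1996). My lower bounds use Ingster's sign mixtures and the observation of Feller (1943) that a P\'olya urn confounds contagion with heterogeneity.

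Section~\ref{model} presents the model and two tests. Section~\ref{theory} states the results. Section~\ref{conclusion} concludes. The Appendix contains the proofs.

\section{The Model and Proposed Tests}\label{model}

For $i=1,\dots,n$ and $t=1,\dots,T$, with $T\ge2$, let
\begin{equation}\label{eq:model}
Y_{it}=g(X_{it})+\mu_i+\varepsilon_{it},\qquad E[\varepsilon_{it}\mid\mathcal I_{it}]=0,
\end{equation}
where $X_{it}\in[0,1]^d$ and $\mathcal I_{it}$ is generated by $\mu_i$, $X_{i1},\dots,X_{it}$, and $Y_{i1},\dots,Y_{i,t-1}$. The regressors may depend on past outcomes and on $\mu_i$ in any way. I call $g$, together with the law of $(X_i,\mu_i,\varepsilon_i)$, a \emph{structure}. Different structures may generate the same data.

For a function $\phi$, write $\phi(X_i)=(\phi(X_{i1}),\dots,\phi(X_{iT}))'$. Let $Q$ be the $T\times T$ matrix that subtracts the time mean. The within seminorm is given by
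\begin{equation}\label{eq:within}
\|\phi\|_w^2=\frac1TE[\phi(X_i)'Q\phi(X_i)]=\frac1{T^2}\sum_{t<t'}E[(\phi(X_{it})-\phi(X_{it'}))^2].
\end{equation}

\subsection{Series Approximations and Hypotheses}

Fix $s>0$ and an integer $q>\max(s,d/2)$. For $j\ge0$, partition $[0,1]^d$ into $k_j=2^{jd}$ equal cubes. Let $\mathcal S_j$ be the piecewise polynomials of degree at most $q$ on this partition. For continuous $\phi$, define
\[
\|\phi\|_s=\max\Big\{\|\phi\|_\infty,\ \sup_{j\ge0}2^{js}\inf_{p\in\mathcal S_j}\|\phi-p\|_{L^2}\Big\},
\]
where $L^2$ refers to Lebesgue measure. By Taylor's theorem, this is at most a constant times the H\"older norm of order $s$.

Let $P_j(x)$ be an orthonormal basis of the piecewise polynomials of degree at most $2q$, and let $\Pi_j$ be the $L^2$ projection on its span. The dimension of $P_j$ and $\sup_x\|P_j(x)\|^2$ are both $O(k_j)$. If $s>d/2$, Lemma~\ref{features} stacks these bases into a sequence $Z(x)$ with $\|Z(x)\|\le1$, such that each $\phi$ equals $Z'\beta$ for some $\|\beta\|\le C_0\|\phi\|_s$. I write $V(x)$ for the same construction with $q$ in place of $s$.

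The null model is a separable Hilbert space $\F$ of continuous functions such that
\begin{equation}\label{eq:null}
\|f\|_s\le\|f\|_\F\quad\text{for all }f\in\F.
\end{equation}
Then $f(x)=\langle f,W(x)\rangle$ for some $W(x)\in\F$ with $\|W(x)\|_\F\le1$. After rescaling the norm, this covers linear, partially linear, varying coefficient, and additive models. It suffices that each unknown component, a function of $d_0$ variables, lie in a Sobolev space of order $s_0\ge s$ with $s_0>d_0/2$. The hypotheses are
\[
H_0:\ g\in\F,\ \|g\|_\F\le1,\qquad\qquad
H_1(\rho):\ \|g\|_s\le1,\ \inf_{f\in\F}\|g-f\|_w\ge\rho .
\]

Fix $\alpha\in(0,1/4)$. Given a class $\D$ of laws of $X_i$, let $\rho^*(\D)$ be the infimum of those $\rho$ for which some test has both error probabilities at most $\alpha$. The error bounds must hold for all structures that satisfy Assumption~\ref{dgp} below and have regressor law in $\D$.

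\subsection{A Test Statistic for Panels of Any Length}\label{test1}

Let $s>d/2$, and let $\kappa\in[0,1]$ be the drift bound of Assumption~\ref{drift} below. Set $\tau=\min(T,\lfloor1/\kappa\rfloor)$, with $\tau=T$ if $\kappa=0$. Write $\bar y_t$ for the mean of $y_1,\dots,y_t$, and define
\begin{equation}\label{eq:A}
A(z,y)=\frac2\tau\sum_{t<t'\le\tau}z_t(y_t-y_{t'})+\sum_{t>\tau}\frac{t-1}{t}(z_t-\bar z_{t-1})(y_t-\bar y_{t-1}),
\end{equation}
where the $z_t$ may be vectors. Adding a constant to $y$ does not change $A$, so the fixed effect drops out.

The first sum uses forward deviations, as in Arellano and Bover (1995). Its moments are valid, but drift can make them uninformative. The second sum is the part of the within moment that accrues after date $\tau$. It is always informative, but it is biased. The date $\tau$ balances the two problems.

I pass through the units once and update an unrestricted fit $g_i=Z'\beta_i$ and a restricted fit $f_i$. Start from $\beta_1=0$ and $f_1=0$, let $\eta=\min(1,\sqrt{T/n})/16$, and set
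\begin{align*}
\beta_{i+1}&=\operatorname{Proj}_{\|\beta\|\le C_0}\Big(\beta_i+\frac\eta T A\big(Z(X_i),\,Y_i-g_i(X_i)\big)\Big),\\
e_i&=T^{-1/2}Q\,(g_i-f_i)(X_i),\\
f_{i+1}&=\operatorname{Proj}_{\|f\|_\F\le1}\Big(f_i+T^{-1/2}\sum_te_{it}W(X_{it})\Big).
\end{align*}
The first test rejects if
\begin{equation}\label{eq:xi1}
\xi_1=\frac1n\sum_{i=1}^n\|e_i\|^2>c_1\rho_1^2,\qquad\text{where}\quad
\rho_1^2=\frac1n+\frac1{\sqrt{nT}}+\frac{\log(1+\kappa T)}T .
\end{equation}

\subsection{An LM Type Test Statistic for Short Panels}\label{test2}

Now fix $T$, let $n\ge6$, and let $a=s/d\ne1/4$. Let $\gamma\in[0,1/2]$ be the mobility bound of Assumption~\ref{short} below. Put $\bar\gamma=\max(\gamma,n^{-1/2})$ if $a>1/4$, and $\bar\gamma=1$ if $a<1/4$. Let $J$ be the largest integer with $k_J^{2a+1/2}\le n\bar\gamma^2$.

If $a<1/4$, let $\J=\{0,\dots,J\}$. If $a>1/4$, let $\J$ run from $J$ to the first $j$ with $k_j^a\ge n$. Set
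\[
w_j=(k_j/k_J)^{-a-1/4},\qquad\lambda=k_J^{1/2}/n .
\]
For $t<T$, write $\nabla_tY=Y_{it}-Y_{i,t+1}$ and $\nabla_t\phi=\phi(X_{it})-\phi(X_{i,t+1})$. Split the units into three groups of size $n_1=\lfloor n/3\rfloor$. Let $\mathbb E_1$ and $\mathbb E_2$ denote averages over the first two groups.

\begin{enumerate}
\item \emph{Fit the null model.} Let $\hat m(f)=\big(\mathbb E_1[V(X_{it})\otimes W(X_{it})\,(\nabla_tY-\nabla_tf)]\big)_{t<T}$ and
\[
\hat{\mathcal C}=\{f\in\F:\ \|f\|_\F\le1,\ \|\hat m(f)\|\le c_2n^{-1/2}\}.
\]
Reject if this closed convex set is empty. Otherwise let $\hat f$ be its element of least norm.

\item \emph{Partial out the null model.} For $h\in\F$, let $\hat\cE(h)=\sum_t\mathbb E_2[(\nabla_th)^2]$ and $\hat N(h)=\|h\|_\F^2+n^{1/2}\hat\cE(h)$. Let $\hat Bh$ stack the vectors
\[
w_j^{1/2}\,1\{k_j\le n\}\,\mathbb E_2[P_j(X_{it})\nabla_th],\qquad j\in\J,\ t<T.
\]
Define the symmetric matrix $\hat M$, which satisfies $0\le\hat M\le I$, by
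\begin{equation}\label{eq:M}
y'\hat My=\min_{h\in\F}\big\{\|y-\hat Bh\|^2+\lambda\hat N(h)\big\}.
\end{equation}

\item \emph{Form the statistic.} For $i$ in the third group, let $S_i$ stack $w_j^{1/2}P_j(X_{it})(\nabla_tY-\nabla_t\hat f)$. Reject if
\[
\xi_2=\frac1{n_1(n_1-1)}\sum_{i\ne l}S_i'\hat MS_l>c_3\hat K\lambda,\qquad\text{where}\quad\hat K=1+\sup_{f\in\hat{\mathcal C}}\hat N(f-\hat f).
\]
\end{enumerate}

The matrix $\hat M$ takes the place of the projection behind Korolev's degrees of freedom correction. Under feedback, a projection computed on the same units is correlated with the errors, so I compute it on other units. The penalty in \eqref{eq:M} removes the need for a rank condition. The factor $\hat K$ protects the size of the test when the null model is poorly identified.

\section{Minimax Theory}\label{theory}

All bounds in this section hold in finite samples. Constants, including $c_1$, $c_2$, and $c_3$, depend only on $d$, $s$, $q$, $\sigma$, and $\alpha$. In Section~\ref{shortpanels} they may also depend on $T$ and $L$. I write $\asymp$ for equality up to such constants.

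\begin{assumption}\label{dgp}
The units are i.i.d., \eqref{eq:model} holds, and $E[\varepsilon_{it}^2\mid\mathcal I_{it}]\le\sigma^2$ for a given $\sigma\ge2$.
\end{assumption}

The next assumption is used only for the testing lower bounds, which need the null model to be a real restriction.

\begin{assumption}\label{affine}
Every $f\in\F$ is affine in the first coordinate of $x$.
\end{assumption}

\subsection{Panels of Any Length}

\begin{assumption}\label{drift}
For all $t$ and $t'$, the total variation distance between the laws of $X_{it}$ and $X_{it'}$ is at most $\kappa$.
\end{assumption}

Call this class $\D_1(\kappa)$. It does not restrict the dependence between periods, and $\D_1(1)$ contains every law.

\begin{theorem}\label{thm1}
Let $s>d/2$, $n\ge1$, $T\ge2$, and $\kappa\in[0,1]$.
\begin{enumerate}
\item[(a)] Under Assumptions~\ref{dgp} and \ref{drift}, the test \eqref{eq:xi1} with a suitable $c_1$ has size at most $\alpha$ and power at least $1-\alpha$ against $H_1(C\rho_1)$. If $\|g\|_s\le1$, the estimator $\bar g=n^{-1}\sum_ig_i$ satisfies $E\|\bar g-g\|_w^2\le C\rho_1^2$.
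\item[(b)] Every estimator $\hat g$ has $E\|\hat g-g\|_w^2\ge c\rho_1^2$ at some such structure. Under Assumption~\ref{affine},
\[
\rho^*(\D_1(\kappa))^2\asymp\frac1n+\frac1{\sqrt{nT}}+\frac{\log(1+\kappa T)}T .
\]
\end{enumerate}
\end{theorem}

The lower bounds compare $g=0$ with one fixed smooth function $\delta$. Under strict exogeneity, the within score would separate these two as soon as $n\|\delta\|_w^2$ is large. The second and third terms are therefore due to feedback. The second reflects weak instruments. The third reflects a failure of identification, as the next result shows.

\begin{theorem}\label{thm2}
Let $s>d/2$, $T\ge2$, and $\kappa\in[0,1]$.
\begin{enumerate}
\item[(a)] Suppose two structures satisfy Assumptions~\ref{dgp} and \ref{drift}, have $\|g\|_s\le1$ and $\|\tilde g\|_s\le1$, and generate the same distribution of the data. Then $\|g-\tilde g\|_w^2\le C\log(1+\kappa T)/T$.
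\item[(b)] Let $d=1$ and $\kappa>0$. There is a process $Y_{i0},\dots,Y_{iT}$ in $[0,1]$ that satisfies these assumptions, with $X_{it}=Y_{i,t-1}$, for two regression functions. One is zero. The other has $\|g\|_s\le1$ and $\|g-f\|_w^2\ge c\log(1+\kappa T)/T$ for every affine $f$.
\end{enumerate}
\end{theorem}

\subsection{Short Panels and Persistence}\label{shortpanels}

With $T$ fixed, I allow rough alternatives and track the strength of the instruments. Fix $L\ge1$.

\begin{assumption}\label{short}
\leavevmode
\begin{enumerate}
\item[(a)] Each $X_{it}$ has a density bounded by $L$.
\item[(b)] For each $t<T$ there is a function $\omega_t\ge1/L$, with $C^q$ norm at most $L$, such that $E[\omega_t(X_{it})\nabla_t\phi]=0$ for all bounded $\phi$.
\item[(c)] $\|\phi\|_w^2\ge\gamma\inf_{c\in\mathbb R}\|\phi-c\|_{L^2}^2$ for all bounded $\phi$.
\end{enumerate}
\end{assumption}

Call this class $\D_2(\gamma)$. Part (b) says that consecutive marginal distributions agree after some smooth reweighting of the units. The test does not need to know the weights. In part (c), a small $\gamma$ allows persistent regressors, and $\gamma=0$ is no restriction.

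\begin{theorem}\label{thm3}
Let $s\ne d/4$, $n\ge6$, and $\gamma\in[0,1/2]$. Define
\[
\rho_2^2=n^{-\frac{4s}{4s+d}}\,\max(\gamma,n^{-1/2})^{-\frac{\max(4s-d,\,0)}{4s+d}} .
\]
For suitable $c_2$ and $c_3$, the following statements hold.
\begin{enumerate}
\item[(a)] Under Assumptions~\ref{dgp} and \ref{short}(a) alone, the test of Section~\ref{test2} has size at most $\alpha$.
\item[(b)] Under Assumptions~\ref{dgp} and \ref{short}, it has power at least $1-\alpha$ against $H_1(C\rho_2)$.
\item[(c)] Under Assumption~\ref{affine}, $\rho^*(\D_2(\gamma))\asymp\rho_2$. In particular,
\[
\rho^*(\D_2(0))\asymp\max\big(n^{-1/4},\,n^{-2s/(4s+d)}\big).
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Suppose each pair $(X_{it},X_{i,t+1})$ has a $C^q$ density that is bounded away from zero. By Doeblin's theorem, the conditional density $p_t(x'\mid x)$ has an invariant density $\pi_t$. The equation $\pi_t(x')=\int\pi_t(x)p_t(x'\mid x)\,dx$ shows that $\pi_t$ is $C^q$ and bounded away from zero. Dividing $\pi_t$ by the density of $X_{it}$ gives $\omega_t$. The lower bound on the joint density gives part (c). Hence Assumption~\ref{short} holds for some $L$ and some $\gamma>0$, and the test attains the classical rate. This requires no stationarity, Markov property, or completeness.
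\end{remark}

\begin{remark}
The test depends on $\gamma$ only through $J$, which takes $O(\log n)$ values. One can run every version on each of $C\log\log n$ disjoint subsamples and reject if some version rejects on a majority of them. By Theorem~\ref{thm3}(a,b) and Hoeffding's inequality, for large $n$ this attains $\rho_2$ for all $\gamma$ at once, with $n$ replaced by $n/\log\log n$.
\end{remark}

\section{Conclusion}\label{conclusion}

Ill-posedness is a much smaller obstacle to specification testing in dynamic panels than in general instrumental variables models. The reason is that the differenced equation contains the same unknown function twice, once evaluated at the instrument. Two costs remain: weak instruments when the regressors are persistent, and loss of identification when their distribution drifts. I find the exact order of both.

The results concern rates. The critical values are conservative and use the bounds in the assumptions, and I have not studied the tests in simulations. I do not determine the rate for $s=d/4$, or for $s\le d/2$ when $T$ grows. Except in Theorem~\ref{thm2}(b), the least favorable structures use general predetermined regressors, so pure autoregressions may allow faster rates in some regimes.

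\appendix
\section{Proofs}

I drop the index $i$ when only one unit is involved. The lower bounds use Le Cam's argument. If a null law of the sample and a mixture of laws in $H_1(\rho)$ are within total variation $1/2$, the two error probabilities of any test sum to at least $1/2$, so $\rho^*\ge\rho$. If two structures have the same regressor law and their sample laws are within total variation $1/2$, every estimator has risk at least $\|g-\tilde g\|_w^2/16$ at one of them.

\subsection{Proof of Theorem~\ref{thm1}}

Let $\ell=\log(1+\kappa T)$.

\medskip\noindent\textbf{Step 1. The unrestricted fit.}
Write $g=Z'\beta$ with $\|\beta\|\le C_0$, and let $r_i=E\|g-g_i\|_w^2$. Projection on a convex set containing $\beta$ does not increase the distance to $\beta$. Since $\beta_i$ is independent of unit $i$, Lemma~\ref{score} gives
\[
E\|\beta_{i+1}-\beta\|^2\le E\|\beta_i-\beta\|^2-2\eta\Big(\frac{r_i}2-\frac{C\ell}T\Big)+\eta^2\Big(8r_i+\frac CT\Big).
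\]
Because $\eta\le1/16$, the coefficient of $r_i$ is at most $-\eta/2$. Summing over $i$,
\begin{equation}\label{eq:avg}
\frac1n\sum_ir_i\le C\Big(\frac1{\eta n}+\frac\eta T+\frac\ell T\Big)\le C\rho_1^2 .
\end{equation}
The bound for $\bar g$ follows by convexity.

\medskip\noindent\textbf{Step 2. Size.}
Let $G_i=T^{-1/2}\sum_te_{it}W(X_{it})$ and $o_i=T^{-1/2}Q(g_i-g)(X_i)$. Then $\|G_i\|_\F\le\|e_i\|$. Under $H_0$, also $\langle G_i,g-f_i\rangle=e_i'(e_i-o_i)$. Hence
\[
\|f_{i+1}-g\|_\F^2-\|f_i-g\|_\F^2\le-\|e_i\|^2+2e_i'o_i\le-\tfrac12\|e_i\|^2+2\|o_i\|^2 .
\]
Summing gives $n\xi_1\le2+4\sum_i\|o_i\|^2$. Since $E\|o_i\|^2=r_i$, \eqref{eq:avg} yields $E\xi_1\le C\rho_1^2$. By Markov's inequality, the size is at most $\alpha$ if $c_1=C/\alpha$.

\medskip\noindent\textbf{Step 3. Power.}
Under $H_1(\rho)$, the mean of $\|e_i\|^2$ given the earlier units is
\[
d_i=\|g_i-f_i\|_w^2\ge\rho^2/2-\|g-g_i\|_w^2 .
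\]
Also $\|e_i\|^2\le K=(C_0+1)^2$. Since $e^{-x}\le1-x/2$ on $[0,1]$, iterated conditioning gives
\[
E\exp\Big\{K^{-1}\sum_i(d_i/2-\|e_i\|^2)\Big\}\le1.
\]
Thus $n\xi_1\ge\sum_id_i/2-K\log(2/\alpha)$ with probability at least $1-\alpha/2$. By \eqref{eq:avg} and Markov's inequality, $\xi_1\ge\rho^2/4-C\rho_1^2$ with probability at least $1-\alpha$. This proves (a).

\medskip\noindent\textbf{Step 4. Two readings of a P\'olya urn.}
For the lower bounds, set all coordinates of the regressor except the first to zero. Let $\delta$ be $b$ times a fixed smooth function of period one, chosen so that $\delta'=b$ on $[1/8,3/8]$ and $\delta'=-b$ on $[5/8,7/8]$. Here $b$ is a small constant, so $\|\delta\|_s\le1$. Let $I_+=[3/16,5/16]$ and $I_-=[11/16,13/16]$.

For $v\in(0,1]$, take $\theta$, $\zeta_t$, and $m_t$ from Lemma~\ref{polya}. Independently, take i.i.d.\ $N(0,1)$ variables $u_t$ and a variable $U\in[0,1]$ with $P(U\in I_\pm)\ge1/8$. Define
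\[
U_t=U+m_t/16,\qquad X_t=U_t\bmod1,\qquad Y_t^*=\delta(U)+\delta'(U)\zeta_t/16 .
\]
Consider two structures with these regressors.
\begin{itemize}
\item In the first, $Y_t=Y_t^*+u_t$. This is \eqref{eq:model} with $g=0$, $\mu=\delta(U)+\delta'(U)\theta/16$, and $\varepsilon_t=\delta'(U)(\zeta_t-\theta)/16+u_t$.
\item In the second, $g=\delta$, $\mu=0$, and $\varepsilon_t=\delta'(U)(\zeta_t-m_t)/16+u_t$.
\end{itemize}
In the first, $\varepsilon_t$ has mean zero given $U$, $\theta$, and the past of $(\zeta,u)$. In the second, it has mean zero given $U$ and that past. These information sets contain the respective $\mathcal I_t$, so both structures satisfy Assumption~\ref{dgp}. Their outcomes differ by
\[
R_t=\delta(U+m_t/16)-\delta(U)-\delta'(U)m_t/16 .
\]
Note that $|R_t|\le Cbm_t^2$, and that $R_t=0$ if $U\in I_+\cup I_-$.

If $U\in I_\pm$, the path of $X_t$ stays in an interval where $\delta$ has slope $\pm b$. An affine $f$ with slope $c_f$ has $(b-c_f)^2+(b+c_f)^2\ge2b^2$. Hence \eqref{eq:within} and Lemma~\ref{polya} give
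\begin{equation}\label{eq:sep}
\inf_{f\text{ affine}}\|\delta-f\|_w^2\ge cb^2\log(1+vT)/T .
\end{equation}

\medskip\noindent\textbf{Step 5. The term $\ell/T$.}
Let $\kappa>0$. Give $U$ a fixed smooth density $p$ with mass $1/2$ on each of $I_+$ and $I_-$. The two structures then generate identical data. The density of $X_t$ is $p_t(x)=E[p(x-m_t/16)]$. Since $Em_t=0$, Taylor's formula gives
\begin{equation}\label{eq:tv}
\|p_t-p\|_{L^1}\le C\,Em_t^2\le Cv .
\end{equation}
So Assumption~\ref{drift} holds with $v=c\kappa$, and the right side of \eqref{eq:sep} is at least a constant times $\ell/T$.

\medskip\noindent\textbf{Step 6. The term $(nT)^{-1/2}$.}
If $T>n$, this term is less than $1/n$, so let $T\le n$. Take $U$ uniform and $v=(nT)^{-1/2}$. Every $X_t$ is then uniform, so there is no drift. Given $(U,\zeta)$, the two laws of $Y$ are Gaussian and differ by the shift $R$. The Kullback--Leibler divergence between the sample laws is therefore at most
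\[
\frac n2\sum_tER_t^2\le Cb^2nTv^2=Cb^2 .
\]
For small $b$, Pinsker's inequality bounds their total variation distance by $1/2$. Since $vT\le1$, the right side of \eqref{eq:sep} is at least $cv$.

\medskip\noindent\textbf{Step 7. The term $1/n$.}
With probability $1/(2n)$, let $X_1,\dots,X_T$ be i.i.d.\ uniform. Otherwise let them all equal one uniform draw. Compare $Y_t=u_t$ with $Y_t=\delta(X_t)-\delta(X_1)+u_t$, for which $g=\delta$ and $\mu=-\delta(X_1)$. The two samples coincide with probability at least $1/2$. Since $\delta$ is not affine, its squared within distance from the affine functions is at least $c/n$.

The largest of the three terms is at least $\rho_1^2/3$, which proves (b). \qed

\subsection{Proof of Theorem~\ref{thm2}}

For (a), the estimator $\bar g$ has the same law under both structures. Theorem~\ref{thm1}(a) gives $\|g-\tilde g\|_w^2\le C\rho_1^2$ for every $n$. Let $n\to\infty$.

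For (b), use the variables of Steps 4 and 5, with $b$ so small that $|Y_t^*|\le1/8$. Given these variables, draw independent signs $\chi_t$ with means $4Y_t^*/(1+U_{t+1})\in[-1/2,1/2]$. Set
\[
Y_t=\tfrac12+\chi_t(1+U_{t+1})/4,\qquad t=1,\dots,T+1,
\]
and treat $Y_1$ as the initial condition. Let $g(y)$ be $\delta(4|y-1/2|-1)$ times a smooth cutoff that vanishes near $1/2$ and equals one for $|y-1/2|\ge1/4$. Then $g(Y_{t-1})=\delta(U_t)$, and $\|g\|_s\le1$ for small $b$.

The conditional law of $\chi_t$ depends only on $U$ and $\zeta_1,\dots,\zeta_t$. Hence, given $U$ and the past of $(\zeta,\chi)$, the mean of $Y_t$ is
\[
\tfrac12+\delta(U)+\delta'(U)m_t/16=\tfrac12+g(Y_{t-1}).
\]
Given $\theta$ as well, the mean is $\frac12+\delta(U)+\delta'(U)\theta/16$, which does not depend on $t$. This gives the two structures. Their errors are bounded by one.

To check the drift, note that $(\chi_t,U_{t+1})$ has density $p_{t+1}(x)/2\pm2y_t(x)/(1+x)$ at $(\pm1,x)$, where
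\[
y_t(x)=E[(p\delta)(x-m_{t+1}/16)]+\tfrac1{16}E[\zeta_t\,(p\delta')(x-m_{t+1}/16)] .
\]
We have $E\zeta_t=Em_{t+1}=0$ and $E[\zeta_tm_{t+1}]=E[\zeta_t\theta]=E\theta^2$. By Taylor's formula, $y_t$ is within $Cv$ in $L^1$ of $p\delta-(p\delta')'E\theta^2/256$, which does not depend on $t$. Together with \eqref{eq:tv}, this gives Assumption~\ref{drift} for $v=c\kappa$.

Finally, restrict the term for $(t,t')$ in \eqref{eq:within} to the event $\chi_t=\chi_{t'}=1$, whose conditional probability is at least $1/16$. On this event, for $f$ affine with slope $c_f$ and $U\in I_\pm$,
\[
(g-f)(Y_t)-(g-f)(Y_{t'})=(\pm b-c_f/4)(m_{t+1}-m_{t'+1})/16 .
\]
Lemma~\ref{polya} now gives the separation, as in \eqref{eq:sep}. \qed

\subsection{Proof of Theorem~\ref{thm3}}

Let $\cE(\phi)=\sum_tE[(\nabla_t\phi)^2]$. Since $T$ is fixed, $\cE(\phi)\asymp\|\phi\|_w^2$. Let $B\phi$ stack the vectors $w_j^{1/2}E[P_j(X_t)\nabla_t\phi]$ for $j\in\J$ and $t<T$. The geometric sum $\sum_{j\in\J}(k_j/k_J)^{1/4-a}$ is bounded. This and the choice of $J$ give
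\begin{equation}\label{eq:tuning}
\sum_{j\in\J}w_jk_j^{1/2}\le Cn\lambda,\qquad
\sum_{j\in\J}\frac{k_j^{-2a}}{w_j}\le Ck_J^{-2a},\qquad
\rho_2^2\asymp\bar\gamma k_J^{-2a}\asymp\frac\lambda{\bar\gamma}.
\end{equation}
By Assumption~\ref{short}(a), $E[P_j(X_t)P_j(X_t)']\le LI$. Hence, for two independent units,
\begin{equation}\label{eq:basis}
\|E[P_j(X_t)\nabla_t\phi]\|^2\le L\cE(\phi),\qquad E[(P_j(X_{1t})'P_j(X_{2t}))^2]\le Ck_j .
\end{equation}

I repeatedly use the fact that an average of $n_1$ i.i.d.\ vectors in a Hilbert space, with bounded second moments, is within $Cn^{-1/2}$ of its mean in $L^2$. Applied to $\nabla_tW\otimes\nabla_tW$, it gives a random variable $\Lambda_0$ with $E\Lambda_0\le C$ such that
\begin{equation}\label{eq:energy}
|\hat\cE(h)-\cE(h)|\le\Lambda_0n^{-1/2}\|h\|_\F^2\quad\text{for all }h\in\F .
\end{equation}

\medskip\noindent\textbf{Step 1. Mean and variance of the statistic.}
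Condition on the first two groups, with $\hat{\mathcal C}$ nonempty. Then $ES_i=\psi=B(g-\hat f)$ and $E\xi_2=\Delta=\psi'\hat M\psi$. Let $\Omega=\operatorname{Var}(S_i)$. The residual $\nabla_tY-\nabla_t\hat f$ has a bounded second moment given $X_t$. By Minkowski's inequality, \eqref{eq:basis}, and \eqref{eq:tuning}, the Hilbert--Schmidt norm of $\Omega$ satisfies
\[
\|\Omega\|_{HS}\le\{E[(S_1'S_2)^2]\}^{1/2}\le C\sum_{j\in\J}w_jk_j^{1/2}\le Cn\lambda .
\]
Since $0\le\hat M\le I$,
\[
\operatorname{Var}(\xi_2)=\frac4{n_1}\psi'\hat M\Omega\hat M\psi+\frac{2\operatorname{tr}[(\hat M\Omega)^2]}{n_1(n_1-1)}\le C(\lambda\Delta+\lambda^2).
\]
By Chebyshev's inequality, with probability at least $1-\alpha/3$,
\begin{equation}\label{eq:cheb}
|\xi_2-\Delta|\le\Delta/2+C\lambda .
\end{equation}
By Lemma~\ref{Bhat} and Markov's inequality, with probability at least $1-\alpha/3$,
\begin{equation}\label{eq:Bevent}
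\|(\hat B-B)h\|^2\le C\lambda\hat N(h)\quad\text{for all }h\in\F .
\end{equation}

\medskip\noindent\textbf{Step 2. Size.}
Under $H_0$, $E\|\hat m(g)\|^2\le C/n$. So $g\in\hat{\mathcal C}$ with probability at least $1-\alpha/3$ if $c_2$ is large. Take $h=g-\hat f$ in \eqref{eq:M}. By \eqref{eq:Bevent}, $\Delta\le C\lambda\hat N(h)\le C\lambda\hat K$. By \eqref{eq:cheb}, $\xi_2\le c_3\hat K\lambda$ if $c_3$ is large. This proves (a).

\medskip\noindent\textbf{Step 3. The factor $\hat K$ is bounded.}
Note that $2\phi(X_t)\nabla_t\phi=(\nabla_t\phi)^2+\nabla_t(\phi^2)$. Multiply by $\omega_t(X_t)$ and take expectations. By Assumption~\ref{short}(b),
\begin{equation}\label{eq:key}
\cE(\phi)\le2L\sum_tE[(\omega_t\phi)(X_t)\nabla_t\phi].
\end{equation}
Let $f\in\hat{\mathcal C}$ and $h=f-\hat f$. Then $\|h\|_\F\le2$ and $\|\mathbb E_1[V(X_t)\otimes W(X_t)\nabla_th]\|\le2c_2n^{-1/2}$. Apply the averaging fact to $V(X_t)\otimes W(X_t)\otimes\nabla_tW$. With probability at least $1-\alpha/6$, the population moment is then also at most $Cn^{-1/2}$ in norm, for all such $h$ and all $t$.

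Write $\omega_t=V'\beta_t$ with $\|\beta_t\|\le C$, and pair this moment with $\beta_t\otimes h$. Then \eqref{eq:key} gives $\cE(h)\le Cn^{-1/2}$. By \eqref{eq:energy}, with probability at least $1-\alpha/3$, either $\hat{\mathcal C}$ is empty or $\hat K\le C$.

\medskip\noindent\textbf{Step 4. Power.}
Suppose that the events in Steps 1 and 3 occur and that the test does not reject. Then $\Delta\le C\lambda$ by \eqref{eq:cheb}. The minimizer $h$ in \eqref{eq:M} at $y=\psi$ satisfies $\hat N(h)\le C$ and $\|\psi-\hat Bh\|^2\le C\lambda$.

Put $\phi=g-\hat f-h$. Then $\|\phi\|_s\le C$ by \eqref{eq:null}, and $\|B\phi\|^2\le C\lambda$ by \eqref{eq:Bevent}. Lemma~\ref{stability}, applied to a multiple of $\phi$, gives $\|\phi\|_w\le C\rho_2$. Since $\hat f+h\in\F$, this is impossible under $H_1(\rho)$ for $\rho>C\rho_2$. This proves (b).

\medskip\noindent\textbf{Step 5. The classical lower bound.}
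Take a nonzero smooth $\varphi$, supported inside the unit cube, with $|\varphi|\le1$. Let it be odd under $x_1\mapsto1-x_1$ and satisfy $\int x_1\varphi\,dx_1=0$. Place a rescaled copy $\varphi_r$ in each of $k=k_j$ cubes. For a vector of signs $\vartheta$, let
\[
\delta_\vartheta=b\sum_{r=1}^k\vartheta_r\varphi_r,\qquad b=c_0k^{-a}.
\]
For small $c_0$, $\|\delta_\vartheta\|_s\le1$. By Assumption~\ref{affine}, $\delta_\vartheta$ is orthogonal in $L^2$ to $\F$ and to the constants. If the regressors satisfy Assumption~\ref{short}(c) with constant $\gamma'$, it follows that
\begin{equation}\label{eq:sep2}
\inf_{f\in\F}\|\delta_\vartheta-f\|_w^2\ge c\gamma'b^2 .
\end{equation}

Let the signs be independent and fair, and write $\bar\vartheta=k^{-1}\sum_r\vartheta_r\vartheta_r'$ for two independent copies. Suppose that the likelihood ratios of one observation satisfy $E_0[\mathcal L_\vartheta\mathcal L_{\vartheta'}]=1+A_0+A_1\bar\vartheta$. The chi-squared divergence of the mixture from the null, for $n'$ observations, then satisfies
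\begin{equation}\label{eq:chi}
1+\chi^2\le E\exp\{n'A_0+n'A_1\bar\vartheta\}\le\exp\{n'A_0+(n'A_1)^2/(2k)\}.
\end{equation}
The total variation distance is at most $1/2$ if $\chi^2\le1$.

First let the pairs $(X_t,Y_t)$ be i.i.d., with $X_t$ uniform, $\mu=0$, and $Y_t=\pm1$ with mean $g(X_t)$. This design lies in $\D_2(1/2)$. Here $n'=nT$, $A_0=0$, and $A_1\le b^2$. Taking $k\asymp n^{2/(4a+1)}$ and $c_0$ small gives $\rho^{*2}\ge cn^{-4a/(4a+1)}$. This proves (c) if $a<1/4$ or $\bar\gamma>1/(2T)$.

\medskip\noindent\textbf{Step 6. The lower bound under persistence.}
Now let $a>1/4$, $p=T\bar\gamma\le1/2$, and $k=k_J$. Let $X_1$ be uniform. With probability $1-p$ the unit stays, and $X_2=X_1$. Otherwise $X_2$ is a new uniform draw. Let $X_t=X_2$ for $t>2$. All marginals are uniform, and
\[
\|\phi\|_w^2=2p(T-1)T^{-2}\operatorname{Var}\phi(X_1)\ge\bar\gamma\operatorname{Var}\phi(X_1).
\]
So this design lies in $\D_2(\bar\gamma)\subseteq\D_2(\gamma)$.

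Under the null, let $Y_t=\nu+u_t$. Here $\nu$ has density $p_0(x)=e^{-|x|}/2$, the $u_t$ are fair signs, and all of these are independent of each other and of $X$. The alternative with $g=\delta_\vartheta$ changes only one thing. For stayers, the mean of $u_1$ given $(X,\nu)$ becomes $\pi(g(X_1),\nu)$, where
\[
\pi(z,\nu)=\frac p{1-p}\,E_D\Big[(z-D)\frac{p_0(\nu-z+D)}{p_0(\nu)}\Big].
\]
The variable $D$ has the law of $g(X_1)$, which is symmetric and does not depend on $\vartheta$. For $|z|\le b$ the density ratio is $1+O(b)$, so $\pi(z,\nu)=pz/(1-p)+O(pb^2)$ uniformly in $\nu$. Thus $|\pi|\le1$ for small $c_0$. The odd and even parts of $\pi$ in $z$ satisfy $|\pi_o|\le Cpb$ and $|\pi_e|\le Cpb^2$.

This law satisfies \eqref{eq:model} with
\[
\mu=\nu-g(X_2),\qquad\varepsilon_1=u_1+g(X_2)-g(X_1),\qquad\varepsilon_t=u_t\ \ (t\ge2).
\]
The errors are bounded by $2$, and only the first period needs checking. Let $z=g(X_1)$. The product of $E[\varepsilon_1\mid X_1,\mu]$ and the conditional density of $\mu$ given $X_1$ is
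\[
(1-p)\,p_0(\mu+z)\,\pi(z,\mu+z)+p\,E_D[(D-z)p_0(\mu+D)]=0 .
\]

The data are a function of $(X,\nu,u)$, whose likelihood ratio is
\[
\mathcal L_\vartheta=1+1\{X_2=X_1\}\,u_1\,\pi(\delta_\vartheta(X_1),\nu).
\]
By the symmetry of $D$, the cross terms between $\pi_o$ and $\pi_e$ vanish on each cube, so
\[
E_0[\mathcal L_\vartheta\mathcal L_{\vartheta'}]=1+(1-p)\{E[\pi_e(D,\nu)^2]+\bar\vartheta\,E[\pi_o(D,\nu)^2]\}.
\]
Since $np^2\le Ck^{2a+1/2}$ and $a>1/4$, the exponent in \eqref{eq:chi}, with $n'=n$, is at most
\[
C(np^2b^4+n^2p^4b^4/k)\le Cc_0^4(k^{1/2-2a}+1)\le Cc_0^4 .
\]
For small $c_0$, \eqref{eq:sep2} and \eqref{eq:tuning} give $\rho^{*2}\ge c\bar\gamma k_J^{-2a}\ge c\rho_2^2$. \qed

\subsection{Auxiliary Lemmas}

\begin{lemma}\label{features}
If $s>d/2$, there is $Z:[0,1]^d\to\ell^2$ with $\|Z(x)\|\le1$ such that every continuous $\phi$ with $\|\phi\|_s<\infty$ equals $Z'\beta$ for some $\|\beta\|\le C_0\|\phi\|_s$.
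\end{lemma}

\begin{proof}
Choose $s'\in(d/2,s)$ and let $Z=c\,(2^{-js'}P_j)_{j\ge0}$. Then $\|Z(x)\|\le1$ for small $c$. With $\Pi_{-1}=0$, write $(\Pi_j-\Pi_{j-1})\phi=P_j'b_j$. Then $\|b_j\|\le C2^{-js}\|\phi\|_s$, so $\beta=(2^{js'}b_j/c)_{j\ge0}$ has the required norm. Each $\Pi_j$ acts cube by cube and reproduces constants, and these operators are uniformly bounded in the supremum norm. Hence $\Pi_j\phi\to\phi$ uniformly.
\end{proof}

\begin{lemma}\label{score}
Suppose Assumptions~\ref{dgp} and \ref{drift} hold and $\|\phi\|_\infty\le2C_0$. Let $y=\phi(X)+\varepsilon$ and $\ell=\log(1+\kappa T)$. Then
\[
\frac1TE[A(\phi(X),y)]\ge\frac12\|\phi\|_w^2-\frac{C\ell}T,\qquad
\frac1{T^2}E\|A(Z(X),y)\|^2\le8\|\phi\|_w^2+\frac CT .
\]
\end{lemma}

\begin{proof}
Write $z_t=\phi(X_t)$ and $Z_t=Z(X_t)$. The updating formula for a sum of squared deviations gives
\begin{equation}\label{eq:helmert}
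z'Qz=\frac1\tau\sum_{t<t'\le\tau}(z_t-z_{t'})^2+\sum_{t>\tau}\frac{t-1}t(z_t-\bar z_{t-1})^2 .
\end{equation}
Therefore $A(z,z)=z'Qz+\tau^{-1}\sum_{t<t'\le\tau}(z_t^2-z_{t'}^2)$. By Assumption~\ref{drift}, the mean of the last term is at most $C\kappa\tau\le C\min(\kappa T,1)\le C\ell$ in absolute value.

In $A(z,\varepsilon)$, each product $z_t\varepsilon_{t'}$ with $t\le t'$ has mean zero. The errors are martingale differences, so $E\bar\varepsilon_{t-1}^2\le\sigma^2/(t-1)$. By \eqref{eq:helmert},
\[
|EA(z,\varepsilon)|=\Big|\sum_{t>\tau}\frac{t-1}tE[(z_t-\bar z_{t-1})\bar\varepsilon_{t-1}]\Big|\le\frac T2\|\phi\|_w^2+\frac{\sigma^2}2\sum_{t>\tau}\frac1t .
\]
The last sum is empty if $\tau=T$. Otherwise $\tau\ge1/(2\kappa)$, and the sum is at most $\log(2\kappa T)\le2\ell$. This proves the first bound.

The weights in \eqref{eq:helmert} sum to at most $T$. By the Cauchy--Schwarz inequality, $\|A(Z,z)\|^2\le4Tz'Qz$. Next,
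\[
A(Z,\varepsilon)=\sum_tK_t\varepsilon_t-\sum_{t>\tau}K_t\bar\varepsilon_{t-1},
\]
where $K_t=\frac2\tau\{(\tau-t)Z_t-\sum_{t'<t}Z_{t'}\}$ for $t\le\tau$, and $K_t=\frac{t-1}t(Z_t-\bar Z_{t-1})$ for $t>\tau$. Each $K_t$ is $\mathcal I_t$-measurable with $\|K_t\|\le2$. The first sum is a martingale with $L^2$ norm at most $2\sigma\sqrt T$. By Minkowski's inequality, the second has $L^2$ norm at most $4\sigma\sqrt T$. The second bound follows.
\end{proof}

\begin{lemma}\label{polya}
Let $v\in(0,1]$, $N=\sqrt{T/v}$, and $(1+\theta)/2\sim\operatorname{Beta}(N/2,N/2)$. Given $\theta$, let $\zeta_1,\zeta_2,\dots$ be i.i.d.\ signs with mean $\theta$. Let $m_t=E[\theta\mid\zeta_1,\dots,\zeta_{t-1}]$. Then $Em_t=0$, $|m_t|\le1$, and $Em_t^4\le Cv^2$ for $t\le T+2$. Moreover, for $o\in\{0,1\}$,
\[
\frac1{T^2}\sum_{t<t'\le T}E[(m_{t+o}-m_{t'+o})^2]\ge c\,\frac{\log(1+vT)}T .
\]
\end{lemma}

\begin{proof}
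By conjugacy, $m_t=\sum_{t'<t}\zeta_{t'}/(N+t-1)$. This is a martingale that starts at zero and has increments $(\zeta_t-m_t)/(N+t)$. They are bounded by $2/N$, so Azuma's inequality gives the fourth moment bound.

Since $Em_t^2\le E\theta^2=1/(N+1)\le1/2$, the variance of the $t$-th increment is at least $(N+t)^{-2}/2$. The increments are orthogonal, so the left side of the display is at least
\[
\frac1{2T^2}\sum_{t<T}\frac{t(T-t)}{(N+t+1)^2}\ge\frac cT\sum_{t\le T/2}\frac t{N^2+t^2}\ge\frac c{3T}\int_0^{T/3}\frac{x\,dx}{N^2+x^2}.
\]
The last step uses $N^2+t^2\le3\{N^2+(t-1)^2\}$ and $\lfloor T/2\rfloor\ge T/3$. The integral equals $\frac12\log(1+vT/9)$, which is at least $\frac1{18}\log(1+vT)$.
\end{proof}

\begin{lemma}\label{Bhat}
Under Assumptions~\ref{dgp} and \ref{short}(a), there is a random variable $\Lambda$ with $E\Lambda\le C$ such that $\|(\hat B-B)h\|^2\le\Lambda\lambda\hat N(h)$ for all $h\in\F$.
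\end{lemma}

\begin{proof}
By \eqref{eq:tuning}, it suffices to bound the squared norm of each unweighted block $(j,t)$ by $\Lambda_{jt}k_j^{1/2}n^{-1}\hat N(h)$, with $E\Lambda_{jt}\le C$.

If $k_j>n$, the block of $\hat B$ is zero. By \eqref{eq:basis} and \eqref{eq:energy}, the squared norm is at most $L\cE(h)\le L(1+\Lambda_0)n^{-1/2}\hat N(h)$. This suffices because $n^{-1/2}\le k_j^{1/2}/n$.

If $k_j\le n$, define operators $G_ih=P_j(X_{it})\nabla_th$ and $H_i=G_i-EG_i$. The squared norm equals
\[
n_1^{-2}\sum_i\|H_ih\|^2+\langle h,\Gamma h\rangle,\qquad\Gamma=n_1^{-2}\sum_{i<l}(H_i^*H_l+H_l^*H_i).
\]
The first term is at most $Cn^{-1}\{k_j\hat\cE(h)+\|h\|_\F^2\}\le Ck_j^{1/2}n^{-1}\hat N(h)$. The summands of $\Gamma$ are uncorrelated, and centering does not increase second moments. Since $\|\nabla_tW\|_\F\le2$, \eqref{eq:basis} gives
\[
E\|\Gamma\|_{HS}^2\le Cn^{-2}E\|G_1^*G_2\|_{HS}^2\le Cn^{-2}E[(P_j(X_{1t})'P_j(X_{2t}))^2]\le Ck_j/n^2 .
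\]
Finally, $|\langle h,\Gamma h\rangle|\le\|\Gamma\|_{HS}\hat N(h)$.
\end{proof}

\begin{lemma}\label{stability}
Under Assumption~\ref{short}, if $\|\phi\|_s\le1$ and $\|B\phi\|^2\le\lambda$, then $\|\phi\|_w\le C\rho_2$.
\end{lemma}

\begin{proof}
Subtract from $\phi$ its Lebesgue mean. This leaves $B\phi$ and $\cE(\phi)$ unchanged and at most doubles $\|\phi\|_s$. Elements of $\mathcal S_j$ approximate $\phi$ in $L^2$, and $\omega_t$ uniformly, within $Ck_j^{-a}$. Their product lies in the span of $P_j$. So $\phi_t=\omega_t\phi$ satisfies $\|\phi_t-\Pi_j\phi_t\|_{L^2}\le Ck_j^{-a}$.

Let $j_0=\min\J$ and $j_1=\max\J$. Insert the decomposition
\[
\phi_t=\Pi_{j_0}\phi_t+\sum_{j_0<j\le j_1}(\Pi_j-\Pi_{j-1})\phi_t+(\phi_t-\Pi_{j_1}\phi_t)
\]
into \eqref{eq:key}. The Cauchy--Schwarz inequality, Assumption~\ref{short}(a), and \eqref{eq:tuning} give
\[
\cE(\phi)\le C\lambda^{1/2}\big(w_{j_0}^{-1/2}\|\phi\|_{L^2}+k_J^{-a}\big)+Ck_{j_1}^{-a}\cE(\phi)^{1/2}.
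\]
By \eqref{eq:tuning}, $\lambda^{1/2}k_J^{-a}\le C\rho_2^2$ and $k_{j_1}^{-a}\le C\rho_2$. It remains to bound $\Theta=\lambda^{1/2}w_{j_0}^{-1/2}\|\phi\|_{L^2}$.
\begin{itemize}
\item If $a<1/4$, then $j_0=0$ and $w_0^{-1/2}\le k_J^{-a}$, so $\Theta\le C\rho_2^2$.
\item If $a>1/4$ and $\gamma<n^{-1/2}$, then $j_0=J=0$ and $\lambda^{1/2}=\rho_2^2$, so again $\Theta\le C\rho_2^2$.
\item If $a>1/4$ and $\gamma\ge n^{-1/2}$, then $w_{j_0}=1$. Assumption~\ref{short}(c) gives $\Theta\le C\{\lambda\cE(\phi)/\gamma\}^{1/2}\le C\rho_2\cE(\phi)^{1/2}$.
\end{itemize}
In every case $\cE(\phi)\le C\rho_2^2+C\rho_2\cE(\phi)^{1/2}$, and the claim follows.
\end{proof}

\section*{References}
\begingroup
\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Anderson, T. W. and C. Hsiao (1982): ``Formulation and Estimation of Dynamic Models Using Panel Data,'' \emph{Journal of Econometrics}, 18, 47--82.

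Arellano, M. and S. Bond (1991): ``Some Tests of Specification for Panel Data: Monte Carlo Evidence and an Application to Employment Equations,'' \emph{Review of Economic Studies}, 58, 277--297.

Arellano, M. and O. Bover (1995): ``Another Look at the Instrumental Variable Estimation of Error-Components Models,'' \emph{Journal of Econometrics}, 68, 29--51.

Blundell, R. and S. Bond (1998): ``Initial Conditions and Moment Restrictions in Dynamic Panel Data Models,'' \emph{Journal of Econometrics}, 87, 115--143.

Bonhomme, S. (2025): ``Back to Feedback: Dynamics and Heterogeneity in Panel Data,'' arXiv:2512.17576.

Breunig, C. and X. Chen (2024): ``Adaptive, Rate-Optimal Hypothesis Testing in Nonparametric IV Models,'' \emph{Econometrica}, 92; arXiv:2006.09587.

Bun, M. J. G. and F. Kleibergen (2022): ``Identification Robust Inference for Moments-Based Analysis of Linear Dynamic Panel Data Models,'' \emph{Econometric Theory}, 38; arXiv:2105.08346.

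Canay, I. A., A. Santos, and A. M. Shaikh (2013): ``On the Testability of Identification in Some Nonparametric Models with Endogeneity,'' \emph{Econometrica}, 81, 2535--2559.

Cesa-Bianchi, N., P. M. Long, and M. K. Warmuth (1996): ``Worst-Case Quadratic Loss Bounds for Prediction Using Linear Functions and Gradient Descent,'' \emph{IEEE Transactions on Neural Networks}, 7, 604--619.

Feller, W. (1943): ``On a General Class of `Contagious' Distributions,'' \emph{Annals of Mathematical Statistics}, 14, 389--400.

Guerre, E. and P. Lavergne (2002): ``Optimal Minimax Rates for Nonparametric Specification Testing in Regression Models,'' \emph{Econometric Theory}, 18, 1139--1171.

Ingster, Y. I. (1993): ``Asymptotically Minimax Hypothesis Testing for Nonparametric Alternatives, I--III,'' \emph{Mathematical Methods of Statistics}, 2.

Korolev, I. (2019): ``A Consistent LM Type Specification Test for Semiparametric Panel Data Models,'' arXiv:1909.05649.

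Lee, Y. (2014): ``Nonparametric Estimation of Dynamic Panel Models with Fixed Effects,'' \emph{Econometric Theory}, 30, 1315--1347.

Lee, Y.-J. (2014): ``Testing a Linear Dynamic Panel Data Model against Nonlinear Alternatives,'' \emph{Journal of Econometrics}, 178, 146--166.

Liu, R. and A. Olshevsky (2021): ``Temporal Difference Learning as Gradient Splitting,'' \emph{International Conference on Machine Learning}; arXiv:2010.14657.

Nickell, S. (1981): ``Biases in Dynamic Models with Fixed Effects,'' \emph{Econometrica}, 49, 1417--1426.

Ollivier, Y. (2018): ``Approximate Temporal Difference Learning Is a Gradient Descent for Reversible Policies,'' arXiv:1805.00869.

Su, L. and X. Lu (2013): ``Nonparametric Dynamic Panel Data Models: Kernel Estimation and Specification Testing,'' \emph{Journal of Econometrics}, 176, 112--133.

Su, L. and Y. Zhang (2016): ``Semiparametric Estimation of Partially Linear Dynamic Panel Data Models with Fixed Effects,'' \emph{Advances in Econometrics}, 36.

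\endgroup
\end{document}
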